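\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\cone}{cone}

\title[On asymptotic Lagrange multipliers]{On asymptotic Lagrange multipliers of constrained optimization in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

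{\bf Abstract:}\hspace*{10pt}When a minimizer has no Lagrange multiplier, one looks for a sequence of multipliers that satisfies the KKT system in the limit. We determine exactly when such sequences are guaranteed to exist, for problems with $C^1$ data and a closed convex constraint set in real Banach spaces. Let stationarity be tested on the range of a bounded operator $J$. The asymptotic KKT system is necessary for all such problems if and only if $J$ is compact, and for all convex ones if and only if $J$ is weakly compact. Tested on the whole space, the asymptotic multiplier rule therefore characterizes finite dimension in the smooth case and reflexivity in the convex case. In every infinite-dimensional Hilbert space it fails for a linear objective and one $C^\infty$ scalar constraint, even if the residual is only asked to converge weakly. We also characterize the linear operators $S$ for which the rule holds for all convex problems with a constraint $Su\in K$. On a separable space they are the operators whose range has finite codimension or is a countable union of weakly compact sets.

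{\bf Keywords:}\hspace*{10pt}Constrained optimization,\ Asymptotic KKT system,\ Lagrange multiplier,\ Compact operator,\ Reflexivity.
\vspace{8pt}

\section{Introduction}

In finite dimensions, every local minimizer of a smooth nonlinear program is a limit of approximate Karush-Kuhn-Tucker (KKT) points, and no constraint qualification is needed for this (cf. \cite{AHM}). This fact justifies the usual stopping criteria, and many weak constraint qualifications are built on it. It would be still more useful in infinite dimensions, where Lagrange multipliers are often missing. Tan \cite{Tan} showed that, for a linear constraint operator between Hilbert spaces, even the essential part of the multiplier exists for all problems only if the range is closed. He concluded that asymptotic KKT systems are indispensable, and he proved that one of them characterizes the minimizers of a convex model problem. He also asked what separates the multiplier theories of finite and infinite-dimensional spaces. This leads to the following questions.
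\begin{enumerate}[$\bullet$]
\item Does every minimizer of a smooth problem, at least in a Hilbert space, satisfy an asymptotic KKT system?
\item In which topologies can the KKT residual always be driven to zero?
\item Which property of the constraint operator does for asymptotic multipliers what a closed range does for essential multipliers?
\end{enumerate}
We answer the first question in the negative, and the other two by necessary and sufficient conditions.

Consider the problem
\begin{equation}\label{eq:P}
\min f(u)\quad\mbox{s.t.}\ \ G(u)\in K,
\end{equation}
where $\U$ and $\X$ are real Banach spaces, $f:\U\to\R$ and $G:\U\to\X$ are continuously Fr\'echet differentiable, and $K\subset\X$ is closed and convex. We call \eqref{eq:P} \emph{convex} if $f$ and $u\mapsto\dist(G(u),K)$ are convex. For convex $f$ this covers linear $G$, and also a convex scalar inequality $G(u)\le0$. To compare different modes of convergence, we fix a Banach space $\E$ and a bounded linear \emph{test operator} $J:\E\to\U$. The main examples are the identity $I$ and the embedding of a space of more regular functions.

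\begin{definition}\label{def:akkt}
A feasible point $u^*$ satisfies the \emph{weak asymptotic KKT system along $J$} if there are sequences $u^k\to u^*$ in $\U$ and $\{\lambda^k\}\subset\X^*$ such that
\begin{equation}\label{eq:akkt}
\left\{
\begin{aligned}
&\lim_{k\to\infty}\langle f'(u^k)+G'(u^k)^*\lambda^k,Jx\rangle=0\quad\forall\ x\in\E;\\
&\limsup_{k\to\infty}\,\langle\lambda^k,\zeta-G(u^k)\rangle\le0\quad\forall\ \zeta\in K.
\end{aligned}
\right.
\end{equation}
It satisfies the \emph{strong} system along $J$ if, in addition, $\|J^*(f'(u^k)+G'(u^k)^*\lambda^k)\|\to0$ and $\langle\lambda^k,\zeta-G(u^k)\rangle\le0$ for all $k$ and all $\zeta\in K$.
\end{definition}

Our first result concerns smooth problems (see Section \ref{sec:smooth}).

\begin{theorem}\label{thm:smooth}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $J$ is compact.
\item Every local minimizer of every problem \eqref{eq:P} on $\U$ satisfies the strong asymptotic KKT system along $J$.
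\item Every global minimizer of every problem \eqref{eq:P} on $\U$ with $f$ linear, $\X=\R$ and $K=(-\infty,0]$ satisfies the weak asymptotic KKT system along $J$.
\end{enumerate}
If $J$ is not compact, the counterexample to (iii) can be chosen with
\begin{equation}\label{eq:gap}
\inf\big\{\|J^*(f'(u)+\lambda G'(u))\|:\ u\in\U,\ \lambda\in\R\big\}>0,
\end{equation}
and, if $\U$ is a Hilbert space, with $G$ of class $C^\infty$.
\end{theorem}

For convex problems, weak compactness takes the place of compactness.

\begin{theorem}\label{thm:convex}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $J$ is weakly compact.
\item Every minimizer of every convex problem \eqref{eq:P} on $\U$ satisfies the strong asymptotic KKT system along $J$.
\item Every minimizer of every problem \eqref{eq:P} on $\U$ with $f$ linear, $\X=\R$, $K=(-\infty,0]$ and $G$ convex satisfies the weak asymptotic KKT system along $J$.
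\end{enumerate}
\end{theorem}

The choice $J=I$ gives an answer to Tan's question at the level of asymptotic multipliers.

\begin{corollary}\label{cor:spaces}
The weak (or the strong) asymptotic KKT system along $I$ is a necessary optimality condition for all problems \eqref{eq:P} on $\U$ if and only if $\dim\U<\infty$. It is necessary for all convex problems \eqref{eq:P} on $\U$ if and only if $\U$ is reflexive.
\end{corollary}

The third question refers to the model problem
\begin{equation}\label{eq:model}
\min\theta(u)\quad\mbox{s.t.}\ \ Su\in K,
\end{equation}
where $S:\U\to\X$ is bounded and linear, $K$ is closed and convex, and $\theta$ is convex and $C^1$. For this problem and $J=I$, the first line of \eqref{eq:akkt} forces $\{S^*\lambda^k\}$ to be bounded. One may therefore take $u^k=u^*$, and \eqref{eq:akkt} becomes the weak form asymptotic KKT system (W-AKKT) of \cite{Tan}:
\begin{equation}\label{eq:wakkt}
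\left\{
\begin{aligned}
&\langle\theta'(u^*),v\rangle+\lim_{k\to\infty}\langle\lambda^k,Sv\rangle=0\quad\forall\ v\in\U;\\
&\limsup_{k\to\infty}\,\langle\lambda^k,\zeta-Su^*\rangle\le0\quad\forall\ \zeta\in K.
\end{aligned}
\right.
\end{equation}
It holds at the minimizer when $\U$ and $\X$ are Hilbert spaces and $\theta$ is strongly convex \cite[Theorem 1.2]{Tan}.

\begin{definition}
The operator $S$ has the \emph{asymptotic multiplier property} if, for all $K$ and $\theta$ as above, every minimizer of \eqref{eq:model} satisfies \eqref{eq:wakkt} for some sequence $\{\lambda^k\}\subset\X^*$.
\end{definition}

We call a set \emph{weakly $\sigma$-compact} if it is a countable union of weakly compact sets.

\begin{theorem}\label{thm:operator}
The operator $S$ has the asymptotic multiplier property if and only if at least one of the following conditions holds.
\begin{enumerate}[(a)]
\item The range $R(S)$ has finite codimension in $\X$.
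\item $R(S)$ is weakly $\sigma$-compact, and every element of $\Ker(S)^\perp$ is the weak$^*$ limit of a sequence in $R(S^*)$.
\end{enumerate}
If $\U$ is separable, the second requirement in (b) follows from the first.
\end{theorem}

The sufficiency parts of Theorems \ref{thm:smooth} and \ref{thm:convex} use the classical penalty argument (cf. \cite{AHM,BKMW}), and it is the converse parts that are the point of these theorems. Asymptotic multiplier rules for convex problems are due to Thibault \cite{Thibault} and to Jeyakumar, Lee and Dinh \cite{JLD}. For nonconvex problems they have been proved under reflexivity and weak lower semicontinuity \cite{BKMW}, or under uniform lower semicontinuity conditions \cite{KM}. Without such assumptions, fuzzy calculus in smooth spaces places a residual in any given weak$^*$ neighborhood of zero (cf. \cite{BZ}). This produces a net, and Theorem \ref{thm:smooth} shows that the net cannot be replaced by a sequence.

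The closest negative results that we know are the following. The norm version of the fuzzy sum rule fails for lower semicontinuous functions \cite{DI,VZ}. The dual of a space that is not quasi-reflexive has a total nonnorming subspace \cite{DL}, and this gives counterexamples to \eqref{eq:wakkt} with $K=\{0\}$. Ostrovskii \cite{Ostrovskii} showed that the dual of every nonreflexive space contains a convex set whose weak$^*$ derived set is not weak$^*$ closed. His result is close in spirit to the convex half of Corollary \ref{cor:spaces}.

The paper is arranged as follows. Section \ref{sec:general} contains preliminaries, the penalty argument and an obstruction to \eqref{eq:akkt}. Theorems \ref{thm:smooth}, \ref{thm:convex} and \ref{thm:operator} are proved in Sections \ref{sec:smooth}, \ref{sec:convex} and \ref{sec:model}. Section \ref{sec:con} gives some conclusions, and Appendix \ref{app} contains the proofs of three lemmas from functional analysis.

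We write $B_\U$ for the closed unit ball of $\U$, $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $\cone M=\{t\zeta:t\ge0,\ \zeta\in M\}$. The unit vectors of a sequence space are denoted by $e_i$.

\section{The general optimization problem and the test operator}\label{sec:general}

\subsection{Some preliminary results}
The following three lemmas are essentially known, and they are proved in Appendix \ref{app}. The first is Johnson's factorization theorem \cite{Johnson}, the second is a form of Grothendieck's double limit criterion \cite{Grothendieck}, and the third is a variant of results on operator ranges (cf. \cite{KT}).

\begin{lemma}\label{lem:johnson}
If $J:\E\to\U$ is not compact, there are a bounded sequence $\{x_i\}\subset\E$ and a bounded operator $A:\U\to\ell^\infty$ with $AJx_i=e_i$ for all $i$. If $\U$ is a Hilbert space, the same holds with $\ell^2$ in place of $\ell^\infty$.
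\end{lemma}

\begin{lemma}\label{lem:double}
Let $B$ be a bounded subset of a Banach space $F$ that is not relatively weakly compact. Then there are an operator $\Phi:F\to\ell^\infty(\N_0)$ with $\|\Phi\|\le1$ and a sequence $\{b_m\}\subset B$ such that $\Phi b_m$ converges coordinatewise to some $a\in\ell^\infty(\N_0)\setminus R(\Phi)$.
\end{lemma}

\begin{lemma}\label{lem:gamma}
Let $S:\U\to\X$ be a bounded operator whose range has infinite codimension. Then there is an operator $\Gamma:\ell^\infty(\N_0)\to\X$ with $\|\Gamma\|\le1/2$ such that $\Gamma a\in R(S)$ only for $a=0$, and $\Gamma a^m\to\Gamma a$ in norm whenever $\{a^m\}$ is bounded and converges coordinatewise to $a$.
\end{lemma}

\subsection{A first order necessary condition}
The next result gives (i)$\Rightarrow$(ii) in Theorems \ref{thm:smooth} and \ref{thm:convex}. In both theorems (ii)$\Rightarrow$(iii) is obvious.

\begin{proposition}\label{prop:penalty}
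Let $u^*$ be a local minimizer of \eqref{eq:P}. Suppose that $J$ is compact, or that $J$ is weakly compact and \eqref{eq:P} is convex. Then $u^*$ satisfies the strong asymptotic KKT system along $J$.
\end{proposition}

\begin{proof}
Give $\U$ the norm topology in the first case and the weak topology in the second. Then $Q=\overline{J(B_\E)}$ is compact. Let $|\cdot|_Q$ be its gauge, with values in $[0,\infty]$, and let $d_K=\dist(\cdot,K)$. The functions $f$, $d_K\circ G$ and $|\cdot|_Q$ are lower semicontinuous. Choose $\delta>0$ such that $u^*$ minimizes $f$ among the feasible points of $u^*+\delta Q$.

Fix $\varepsilon\in(0,\delta)$. For $m\in\N$ let $u_m$ minimize $f(u)+m\,d_K(G(u))+\varepsilon|u-u^*|_Q$ on $u^*+\delta Q$. Comparison with $u^*$ gives
\begin{equation}\label{eq:compare}
f(u_m)+m\,d_K(G(u_m))+\varepsilon|u_m-u^*|_Q\le f(u^*).
\end{equation}
Since $f$ is bounded below on $u^*+\delta Q$, we have $d_K(G(u_m))\to0$. Every subsequence of $\{u_m\}$ thus has a feasible cluster point, and so $\liminf f(u_m)\ge f(u^*)$. Now \eqref{eq:compare} yields $|u_m-u^*|_Q\to0$.

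Take $m$ with $|u_m-u^*|_Q<\varepsilon$. For $x\in\E$ we have $|Jx|_Q\le\|x\|$, so $u_m+sJx\in u^*+\delta Q$ for small $s>0$. As $d_K$ is convex and Lipschitz, letting $s\to0^+$ gives
\[
f'(u_m)Jx+m\,d_K'\big(G(u_m);G'(u_m)Jx\big)+\varepsilon\|x\|\ge0\quad\forall\ x\in\E,
\]
where $d_K'$ is the directional derivative. By the sum and chain rules for continuous convex functions, there is $\lambda\in m\,\partial d_K(G(u_m))$ with $\|J^*(f'(u_m)+G'(u_m)^*\lambda)\|\le\varepsilon$. The subgradient inequality gives $\langle\lambda,\zeta-G(u_m)\rangle\le0$ for $\zeta\in K$, and $\|u_m-u^*\|\le\varepsilon\|J\|$. It remains to let $\varepsilon$ run through a null sequence.
\end{proof}

\subsection{An obstruction}
The converse implications rest on the following observation.

\begin{lemma}\label{lem:obstruction}
Let $f\in\U^*$, let $G:\U\to[0,\infty)$ be $C^1$, and suppose that $0\in G^{-1}(0)\subset\Ker(f)$. Suppose that there are $x_0\in\E$ and $c>0$ such that $f(Jx_0)=1$ and
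\begin{equation}\label{eq:obstruction}
|G'(u)Jx_0|\le c\,|f(u)|\,\|J^*G'(u)\|\quad\forall\ u\in\U.
\end{equation}
Then $0$ is a global minimizer of $f$ subject to $G\le0$, and it does not satisfy the weak asymptotic KKT system along $J$.
\end{lemma}

\begin{proof}
The objective vanishes on the feasible set, so $0$ is a global minimizer. Suppose that $u^k\to0$, that $\lambda^k\in\R$, and that $J^*(f+\lambda^kG'(u^k))\to0$ pointwise on $\E$. By the uniform boundedness principle, $\{\lambda^kJ^*G'(u^k)\}$ is bounded. Then \eqref{eq:obstruction} gives $\lambda^kG'(u^k)Jx_0\to0$. But this sequence must tend to $-f(Jx_0)=-1$.
\end{proof}

The proof uses neither the sign of $\lambda^k$ nor the second line of \eqref{eq:akkt}, and it also applies if $u^k\to0$ only weakly.

\section{Smooth problems}\label{sec:smooth}

We construct a function with an isolated zero that is constant along a continuous vector field without zeros. In finite dimensions Peano's existence theorem rules this out. Peano's theorem fails in every infinite-dimensional Banach space \cite{Godunov}, and what we need is an instance of this failure that has a smooth first integral. We obtain one from the idea of shifting points along a closed ray in a bounded set, which goes back to Klee \cite{Klee}.

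Two cases are treated together:
\[
(q,r)=(\infty,1)\qquad\mbox{or}\qquad(q,r)=(2,\infty).
\]
We say that a function is of class $C_b^r$ if it is $C^r$, it is bounded, and each of its derivatives of order at most $r$ is bounded. Fix a nonincreasing $\eta\in C^\infty(\R)$ with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[2,\infty)$.

\subsection{A ray in the unit ball}
For $j\in\N_0$ let $\rho_j(s)=\eta(2^js)-\eta(2^{j+1}s)$. This function is nonnegative and vanishes outside $(2^{-j-1},2^{-j+1})$. Put
\[
p(s)=(\rho_j(s))_{j\in\N_0},\qquad 0<s\le1.
\]
The sequence $p(s)$ has at most two nonzero entries, and their sum is $1$.

\begin{lemma}\label{lem:omega}
There is a function $\omega:\ell^q(\N_0)\to(0,1]$ of class $C_b^r$ such that
\begin{equation}\label{eq:halving}
\omega(p(s))\le s/2\quad\forall\ s\in(0,1].
\end{equation}
\end{lemma}

\begin{proof}
We first choose smooth functions $b_j:\ell^q(\N_0)\to[0,1]$ that depend only on the coordinates $a_0,\dots,a_{j-2}$. They should equal $1$ when all these coordinates vanish, and $0$ when one of them has modulus at least $1/8$. For each order at most $r$, their derivatives should be bounded uniformly in $j$. Let $b_0=b_1=1$, and let $j\ge2$. For $q=2$ take $b_j(a)=\eta(128\sum_{i\le j-2}a_i^2)$. For $q=\infty$ convolve $\eta(32\max_{i\le j-2}|a_i|)$ on $\R^{j-1}$ with a smooth probability density supported in $[-1/32,1/32]^{j-1}$. Convolution does not increase the Lipschitz constant for the maximum norm, so $\|b_j'\|\le32\|\eta'\|_\infty$.

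Define
\[
\gamma_j(a)=(1-\eta(4a_j))\,b_j(a),\qquad
\omega(a)=\prod_{j=0}^\infty\big(1-(1-2^{-j-2})\gamma_j(a)\big).
\]
If $j\ge i+2$, $\gamma_i(a)\ne0$ and $\gamma_j(a')\ne0$, then $a_i>1/4$ and $|a_i'|<1/8$, so $\|a-a'\|>1/8$. Hence on any ball of radius $1/16$ all but at most two factors are identically $1$. It follows that $\omega$ is of class $C_b^r$ and that $0<\omega\le1$.

Given $s\in(0,1]$, choose $j$ with $\rho_j(s)\ge1/2$. Then $2^{-j-1}<s<2^{-j+1}$, and so $\rho_i(s)=0$ for $i\le j-2$. Thus $\gamma_j(p(s))=1$ and $\omega(p(s))\le2^{-j-2}<s/2$.
\end{proof}

\subsection{The constraint function}
Let $\V=\ell^q(\N\times\N_0)$. We write $v\in\V$ as a sequence of blocks $v_n=(v_{n,j})_{j\in\N_0}\in\ell^q(\N_0)$, $n\in\N$.

\begin{proposition}\label{prop:G0}
There are a $C^r$ function $G_0:\R\times\V\to[0,\infty)$ that vanishes exactly at the origin, a map $Y:\R\times\V\to\V$ with finitely supported values, and a constant $c_0$, such that for all $(t,v)$
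\begin{equation}\label{eq:integral}
G_0'(t,v)\,(1,Y(t,v))=0\qquad\mbox{and}\qquad\|Y(t,v)\|_{\ell^1}\le c_0\min\{|t|,1\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\chi(t)=1-\eta(|t|)$ and $s_n(v)=\omega(4^{n+1}v_{n+1})$. For $(n,j)\in\N\times\N_0$ define
\[
\begin{aligned}
y_{n,j}(t,v)&=v_{n,j}-4^{-n}\chi(2^nt)\,\rho_j(s_n(v)),\\
Y_{n,j}(t,v)&=2^{-n}\chi'(2^nt)\,\rho_j(s_n(v)).
\end{aligned}
\]
The block $Y_n$ vanishes unless $2^{-n}<|t|<2^{-n+1}$. So at most one block of $Y(t,v)$ is nonzero, and the bound in \eqref{eq:integral} holds with $c_0=\|\chi'\|_\infty$.

The derivative of $y_{n,j}$ in the direction $(1,Y)$ is
\[
Y_{n,j}-2^{-n}\chi'(2^nt)\rho_j(s_n(v))-4\,\chi(2^nt)\,\rho_j'(s_n(v))\,\omega'(4^{n+1}v_{n+1})\,Y_{n+1}.
\]
The first two terms cancel. The third vanishes, because $Y_{n+1}\ne0$ implies $|t|<2^{-n}$ and hence $\chi(2^nt)=0$. Therefore
\begin{equation}\label{eq:yint}
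y_{n,j}'(t,v)\,(1,Y(t,v))=0.
\end{equation}

All the $y_{n,j}$ vanish at the origin. Suppose that they all vanish at $(t,v)$. If $t=0$, then $v=0$. If $t\ne0$, then $\chi(2^nt)=1$ for all $n\ge n_0$, say. For these $n$ we have $4^nv_n=p(\omega(4^{n+1}v_{n+1}))$, and \eqref{eq:halving} gives
\[
\omega(4^nv_n)\le\tfrac12\,\omega(4^{n+1}v_{n+1}).
\]
Since $\omega\le1$, iteration yields $\omega(4^{n_0}v_{n_0})\le2^{-m}$ for every $m$. This contradicts $\omega>0$. Thus the origin is the only common zero.

Enumerate the functions $y_{n,j}^2/(1+y_{n,j}^2)$ as $h_1,h_2,\dots$. Each is of class $C_b^r$, because the derivatives of $y_{n,j}$ of positive order at most $r$ are bounded. Choose $\varepsilon_m>0$ such that $\varepsilon_mh_m$ and its derivatives of order at most $\min\{m,r\}$ are bounded by $2^{-m}$. Then $G_0=\sum_m\varepsilon_mh_m$ is $C^r$ and can be differentiated termwise. It vanishes exactly at the origin, and \eqref{eq:yint} gives the identity in \eqref{eq:integral}.
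\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}
By Proposition \ref{prop:penalty}, it remains to construct the counterexample when $J$ is not compact. Take $q=2$ if $\U$ is a Hilbert space, and $q=\infty$ otherwise. After a relabeling of the coordinates, Lemma \ref{lem:johnson} gives a bounded operator $A:\U\to\R\times\V$ and a bounded family $x_0$, $x_{n,j}$ in $\E$ with
\[
AJx_0=(1,0),\qquad AJx_{n,j}=(0,e_{n,j}).
\]
Let $f(u)$ be the first component of $Au$, and put
\[
G=G_0\circ A,\qquad w(u)=\sum_{n,j}Y_{n,j}(Au)\,x_{n,j}\in\E.
\]
Then $G$ is $C^r$ and nonnegative, and $G^{-1}(0)=\Ker(A)\subset\Ker(f)$. Since $AJ(x_0+w(u))=(1,Y(Au))$, it follows from \eqref{eq:integral} that, for some constant $c$,
\[
G'(u)J(x_0+w(u))=0,\qquad f(J(x_0+w(u)))=1,\qquad\|w(u)\|\le c\min\{|f(u)|,1\}.
\]
The first and third relations give \eqref{eq:obstruction}, so (iii) fails by Lemma \ref{lem:obstruction}. Testing with $x_0+w(u)$ gives $\|J^*(f+\lambda G'(u))\|\ge1/(\|x_0\|+c)$ for all $u$ and $\lambda$, which is \eqref{eq:gap}. This completes the proof.

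\begin{remark}
Take $J=I$ on the Hilbert space $\R\times\V$ with $q=2$. The problem of minimizing $t$ subject to $G_0(t,v)\le0$ has $C^\infty$ data and a unique solution. Yet its KKT residual is bounded away from zero on the whole space, so no algorithm can pass a KKT stopping test with a small tolerance. Moreover, the origin is the only feasible point. By \eqref{eq:integral}, the system \eqref{eq:akkt} fails there for every $C^1$ objective with $\partial_tf(0)\ne0$, and this includes strongly convex quadratic objectives.
\end{remark}

\begin{example}
Let $\Omega\subset\R^d$ be a bounded domain and $\U=L^2(\Omega)$. The embedding of $H_0^1(\Omega)$ in $\U$ is compact, and that of $L^\infty(\Omega)$ is not. Hence at every local minimizer of \eqref{eq:P} the residual can be driven to zero in $H^{-1}(\Omega)$. There are problems with $C^\infty$ data for which it cannot be driven to zero even weakly in $L^1(\Omega)$.
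\end{example}

\section{Convex problems}\label{sec:convex}

In the plane, a line tangent to a disc gives a convex problem without a multiplier (cf. \cite[Section 3]{Tan}). Asymptotic multipliers exist there because they can tend to infinity in the direction transversal to the line. In the absence of weak compactness, this direction can be placed where the uniform boundedness principle keeps the multipliers bounded. We use this idea here and in Section \ref{sec:model}.

\subsection{Proof of Theorem \ref{thm:convex}}
By Proposition \ref{prop:penalty}, it remains to refute (iii) when $J$ is not weakly compact. Choose $x_0\in\E$ and $f\in\U^*$ with $f(Jx_0)=1$, and let $\E_0=\Ker(f\circ J)$. Since $\E_0$ has codimension one, $B=J(B_{\E_0})$ is not relatively weakly compact in $F=\Ker(f)$. Let $\Phi$, $b_m$ and $a$ be given by Lemma \ref{lem:double}. Define $T:\U\to\ell^2$ and $\xi\in\ell^2$ by
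\[
(Tu)_n=2^{-n}\big(\Phi(u-f(u)Jx_0)\big)_n,\qquad\xi_n=2^{-n}a_n.
\]
Then $TJx_0=0$, $\xi\notin R(T)$, and $Tb_m\to\xi$ by dominated convergence. Put
\[
G(u)=\min\big\{\|Tu-\beta\xi\|^2:\ \beta\ge f(u)^2\big\}=\dist\big(Tu-f(u)^2\xi,\ \cone\{\xi\}\big)^2.
\]
The first expression is a partial minimum of a convex function over a convex set, so $G$ is convex. The second shows that $G$ is $C^1$, with
\[
G'(u)v=2\big\langle z(u),\,Tv-2f(u)f(v)\xi\big\rangle,
\]
where $z(u)$ is the difference between $Tu-f(u)^2\xi$ and its projection onto $\cone\{\xi\}$.

Clearly $G(0)=0$. If $G(u)=0$, then $Tu=\beta\xi$ with $\beta\ge f(u)^2$. Since $\xi\notin R(T)$, this forces $\beta=0$ and $f(u)=0$. For $x\in\E_0$ we have $G'(u)Jx=2\langle z(u),TJx\rangle$. As $b_m\in J(B_{\E_0})$, we obtain $2|\langle z(u),\xi\rangle|\le\|J^*G'(u)\|$. Therefore
\[
|G'(u)Jx_0|=4|f(u)|\,|\langle z(u),\xi\rangle|\le2|f(u)|\,\|J^*G'(u)\|,
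\]
and Lemma \ref{lem:obstruction} applies. This completes the proof.

\begin{example}
Let $\U=L^1(\Omega)$, with $\Omega$ a bounded domain, and fix $p\in(1,\infty)$. At every minimizer of a convex problem \eqref{eq:P}, the residual can be driven to zero in $L^p(\Omega)$. For some convex problems it cannot be driven to zero weakly$^*$ in $L^\infty(\Omega)$.
\end{example}

\section{The weak form asymptotic KKT system of the model problem}\label{sec:model}

Let $u^*$ be a minimizer of \eqref{eq:model}. After a translation we may assume that $u^*=0$. With $g=-\theta'(0)$, optimality means
\begin{equation}\label{eq:normal}
0\in K\qquad\mbox{and}\qquad g(u)\le0\ \ \mbox{whenever}\ Su\in K.
\end{equation}
In particular, $g\in\Ker(S)^\perp$. Every pair $(K,g)$ with \eqref{eq:normal} arises from the objective $\theta=-g$. The system \eqref{eq:wakkt} now reads
\begin{equation}\label{eq:w0}
S^*\lambda^k\to g\ \ \mbox{weakly}^*,\qquad\limsup_{k\to\infty}\,\langle\lambda^k,\zeta\rangle\le0\quad\forall\ \zeta\in K.
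\end{equation}
Throughout this section, $C$ is the norm closure of $S(B_\U)$ in $\X$.

\begin{lemma}\label{lem:sigma}
$R(S)$ is weakly $\sigma$-compact if and only if $C$ is weakly compact and $C\subset R(S)$. In this case $R(S^{**})=R(S)$, and $C\subset\kappa S(B_\U)$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
If $C\subset R(S)$, then $R(S)=\bigcup_nnC$, which gives one direction. Conversely, let $R(S)=\bigcup_nW_n$ with $W_n$ weakly compact. By Baire's theorem, one of the closed sets $S^{-1}(W_n)$ contains a ball $u_1+\delta B_\U$. Then $C$ lies in $\delta^{-1}(W_n-Su_1)$, a weakly compact subset of $R(S)$.

In this case Goldstine's theorem gives $S^{**}(B_{\U^{**}})\subset C$, and so $R(S^{**})=R(S)$. Since $C$ is closed, bounded, convex and symmetric, its span $R(S)$ is a Banach space with unit ball $C$. The operator $S$ maps $\U$ boundedly onto this space, and the open mapping theorem gives $\kappa$.
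\end{proof}

\subsection{Sufficient conditions}
The first result uses finitely many steps of facial reduction (cf. \cite{BW}).

\begin{proposition}\label{prop:codim}
If $R(S)$ has finite codimension, then $S$ has the asymptotic multiplier property.
\end{proposition}

\begin{proof}
An operator range of finite codimension is closed. Let $\pi:\X\to\X/R(S)$ be the quotient map, assume \eqref{eq:normal}, and put $K_0=K$. Suppose that the convex cone $\cone\pi(K_{j-1})$ is not a subspace. Then $0$ is not in its relative interior. So there is $\nu_j\in\X^*$ with $S^*\nu_j=0$ that is nonpositive and not identically zero on $K_{j-1}$. Put $K_j=K_{j-1}\cap\Ker(\nu_j)$.

The dimension of the span of $\pi(K_j)$ drops at each step. Hence $\cone\pi(K_d)$ is a subspace for some $d\ge0$. Its preimage $\X_d$ is a closed subspace that contains $K_d$ and $R(S)$, and $\X_d=R(S)-\cone K_d$. This is Robinson's condition for the constraint $Su\in K_d$ in $\X_d$. By the classical multiplier rule (cf. \cite[Section 2.3.4 and Theorem 3.9]{BS}) and the Hahn-Banach theorem, there is $\lambda\in\X^*$ with $S^*\lambda=g$ and $\lambda\le0$ on $K_d$.

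Let $\lambda^k=\lambda+\sum_{j=1}^dk^{d+1-j}\nu_j$. Then $S^*\lambda^k=g$, and $\lambda^k\le0$ on $K_d$. If $\zeta\in K\setminus K_d$, the first nonzero number $\langle\nu_j,\zeta\rangle$ is negative, so $\langle\lambda^k,\zeta\rangle\to-\infty$. Thus \eqref{eq:w0} holds.
\end{proof}

The essential multiplier exists if and only if $g\in R(S^*)$ \cite[Theorem 3.2]{Tan}. The next result is an asymptotic counterpart. Its last step is a convex combination argument of the type used in \cite{OR}.

\begin{proposition}\label{prop:sigma}
Let $R(S)$ be weakly $\sigma$-compact, and assume \eqref{eq:normal}. Then \eqref{eq:w0} has a solution if and only if $g$ is the weak$^*$ limit of a sequence in $R(S^*)$. This is always the case if $\U$ is separable.
\end{proposition}

\begin{proof}
The condition is clearly necessary. Fix $N>\kappa\|g\|$, with $\kappa$ from Lemma \ref{lem:sigma}. For $\varepsilon>0$ consider the convex set
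\[
Z_\varepsilon=\big\{S^*\lambda:\ \lambda\in\X^*,\ \|S^*\lambda\|\le N,\ \lambda\le\varepsilon\ \mbox{on}\ K\big\}.
\]
We claim that
\begin{equation}\label{eq:support}
g(u)\le\sup_{z\in Z_\varepsilon}z(u)\quad\forall\ u\in\U.
\end{equation}
The supremum is nonnegative and positively homogeneous in $u$. So we may assume that it is at most $1$, and we must show that $g(u)\le1$. The set $H=N^{-1}C+\varepsilon^{-1}K$ is convex and contains $0$, and it is closed because $C$ is weakly compact. If $Su\notin H$, there is $\lambda\in\X^*$ with $\lambda\le1$ on $H$ and $\langle\lambda,Su\rangle>1$. Since $H$ contains both of its summands, $S^*\lambda\in Z_\varepsilon$, which is a contradiction. Hence $Su=N^{-1}Su_1+\varepsilon^{-1}\zeta$ with $\|u_1\|\le\kappa$ and $\zeta\in K$. The point $\varepsilon(u-N^{-1}u_1)$ is feasible, so $g(u)\le N^{-1}g(u_1)\le1$. This proves \eqref{eq:support}.

By \eqref{eq:support}, $g$ lies in the weak$^*$ closure of the bounded set $Z_1$. If $\U$ is separable, the weak$^*$ topology is metrizable on bounded sets, and the last assertion follows.

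Now suppose that $S^*\mu_n\to g$ weakly$^*$, and let $M_k$ be the convex hull of $\{S^*\mu_n:n\ge k\}$. If $M_k$ and $Z_{1/k}$ were a positive distance apart, some $e\in\U^{**}$ would satisfy $\sup_{Z_{1/k}}e<\inf_{M_k}e$. By Lemma \ref{lem:sigma}, $S^{**}e=Su$ for some $u\in\U$, so $e$ and $u$ agree on $R(S^*)$. This would give $\sup_{z\in Z_{1/k}}z(u)<g(u)$, contrary to \eqref{eq:support}. Hence there are $z_k\in M_k$ and $\lambda^k\in\X^*$ with $\lambda^k\le1/k$ on $K$ and $\|S^*\lambda^k-z_k\|\le1/k$. Since $z_k\to g$ weakly$^*$, \eqref{eq:w0} holds.
\end{proof}

\subsection{Necessary conditions}
For $u_0\in\U$ and $\xi\in\X$, consider the compact convex set
\[
D(u_0,\xi)=\{\alpha Su_0+\beta\xi:\ \alpha^2\le\beta\le1\}.
\]

\begin{lemma}\label{lem:parabola}
If $g(u_0)=1$, $D(u_0,\xi)\subset K$ and \eqref{eq:w0} holds, then $\langle\lambda^k,\xi\rangle\to-\infty$. In particular, $\xi\notin C$.
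\end{lemma}

\begin{proof}
Testing \eqref{eq:w0} with $\zeta=\alpha Su_0+\alpha^2\xi$ gives $\limsup_k\langle\lambda^k,\xi\rangle\le-1/\alpha$ for every $\alpha\in(0,1]$. For $\xi\in C$ we would have $|\langle\lambda^k,\xi\rangle|\le\|S^*\lambda^k\|$, and $\{S^*\lambda^k\}$ is bounded by the uniform boundedness principle.
\end{proof}

\begin{proposition}\label{prop:necessary}
Let $S$ have the asymptotic multiplier property. Then $C\subset R(S)$. If $R(S)$ has infinite codimension, then $C$ is also weakly compact.
\end{proposition}

\begin{proof}
Suppose that $\xi\in C\setminus R(S)$. Then $S\ne0$, so there are $g\in R(S^*)$ and $u_0\in\U$ with $g(u_0)=1$. Let $K=D(u_0,\xi)$. If $Su=\alpha Su_0+\beta\xi\in K$, then $\beta=0$, hence $\alpha=0$, $Su=0$ and $g(u)=0$. Thus \eqref{eq:normal} holds, while \eqref{eq:w0} has no solution by Lemma \ref{lem:parabola}. This proves that $C\subset R(S)$.

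Now suppose that $R(S)$ has infinite codimension and that $C$ is not weakly compact. Apply Lemma \ref{lem:double} to $S(B_\U)\subset\X$ to obtain $\Phi$, $a$ and $b_m=Su_m$, with $u_m\in B_\U$. Take $\Gamma$ from Lemma \ref{lem:gamma}, and put
\[
L=\Gamma\Phi:\X\to\X,\qquad\xi=\Gamma a=\lim_{m\to\infty}LSu_m.
\]
Since $a\ne0$, some coordinate $g\in\U^*$ of the operator $\Phi S$ is nonzero. Choose $u_0$ with $g(u_0)=1$, and define
\[
K=(I+L)C+D(u_0,\xi).
\]
As $\|L\|\le1/2$, the operator $I+L$ is an isomorphism of $\X$. Hence $K$ is closed and convex. It contains $0$ and both of its summands.

We check \eqref{eq:normal}. Let $Su=\zeta+L\zeta+\alpha Su_0+\beta\xi$, with $\zeta\in C$ and $\alpha^2\le\beta\le1$. Since $C\subset R(S)$, we have $\Gamma(\Phi\zeta+\beta a)=L\zeta+\beta\xi\in R(S)$, and therefore $\Phi\zeta+\beta a=0$. Because $a\notin R(\Phi)$, this forces $\beta=0$. So $\alpha=0$, $\Phi\zeta=0$ and $Su=\zeta$. Hence $\Phi Su=0$ and $g(u)=0$.

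By assumption, \eqref{eq:w0} has a solution. Since $K$ contains the symmetric set $(I+L)C$, we get $\langle\lambda^k,(I+L)Su\rangle\to0$ for all $u\in\U$. Hence $\langle\lambda^k,LSu\rangle\to-g(u)$, and $\{(LS)^*\lambda^k\}$ is bounded by the uniform boundedness principle. Then $\langle\lambda^k,\xi\rangle=\lim_m\langle(LS)^*\lambda^k,u_m\rangle$ is bounded in $k$, which contradicts Lemma \ref{lem:parabola}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:operator}}
Conditions (a) and (b) are sufficient by Propositions \ref{prop:codim} and \ref{prop:sigma}. Conversely, suppose that $S$ has the asymptotic multiplier property and that (a) fails. Then $R(S)$ is weakly $\sigma$-compact by Proposition \ref{prop:necessary} and Lemma \ref{lem:sigma}. Every $g\in\Ker(S)^\perp$ satisfies \eqref{eq:normal} with $K=\{0\}$, so \eqref{eq:w0} gives the second requirement in (b). The statement on separable spaces is Proposition \ref{prop:sigma} with $K=\{0\}$. This completes the proof.

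\medskip
We can now say exactly for which pairs of spaces the multiplier rule of \cite[Theorem 1.2]{Tan} survives.

\begin{corollary}
Every bounded operator from $\U$ to $\X$ has the asymptotic multiplier property if and only if $\U$ is reflexive or $\dim\X<\infty$.
\end{corollary}

\begin{proof}
If $\dim\X<\infty$, then (a) holds. If $\U$ is reflexive, then $S(B_\U)$ is weakly compact and $R(S^*)$ is norm dense in $\Ker(S)^\perp$, so (b) holds. Otherwise apply Lemma \ref{lem:double} to $B_\U$ and Lemma \ref{lem:gamma} to the zero operator. Then $\Gamma$ is injective, and for $S=\Gamma\Phi$ we have $\Gamma a\in C\setminus R(S)$. By Proposition \ref{prop:necessary}, $S$ does not have the property.
\end{proof}

\begin{example}
The failure can occur for a pointwise state constraint. Consider
\[
\min\ -t\quad\mbox{s.t.}\ \ \int_0^xw(s)\,ds\ge t^2\ \ \mbox{for a.e.}\ x\in(0,1),
\]
on $\U=\R\times L^p(0,1)$. Here $\X=\R\times L^2(0,1)$, $S(t,w)=(t,\int_0^{\,\cdot}w)$ and $K=\{(t,y):y\ge t^2\ \mbox{a.e.}\}$. Every feasible point has $t=0$, so the origin is a minimizer. For $1<p<\infty$ it satisfies \eqref{eq:wakkt}. For $p=1$ it does not, by Lemma \ref{lem:parabola}. Indeed, $\xi=(0,\mathbf 1)=\lim_nS(0,n\mathbf 1_{(0,1/n)})$ lies in $C$, and $D((1,0),\xi)\subset K$.
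\end{example}

\begin{example}
The following inclusion maps illustrate the conditions of Theorem \ref{thm:operator}.
\begin{enumerate}[$\bullet$]
\item The inclusion $\ell^1\to\ell^2$ satisfies (b), although its range is not closed and $\ell^1$ is not reflexive.
\item The inclusion $c_0\to\ell^\infty$ satisfies neither (a) nor (b). Its range is closed, so the essential multiplier always exists as a functional on $R(S)$. Thus in Banach spaces the existence of the essential multiplier does not imply \eqref{eq:wakkt}.
\item The inclusion $L^\infty(0,1)\to L^2(0,1)$ has a weakly $\sigma$-compact range. Since $L^1(0,1)$ is weakly sequentially complete, Proposition \ref{prop:sigma} shows that a minimizer $u^*$ satisfies \eqref{eq:wakkt} if and only if $\theta'(u^*)\in L^1(0,1)$. Hence the second requirement in (b) cannot be dropped in general.
\end{enumerate}
\end{example}

\section{Conclusions}\label{sec:con}

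Asymptotic KKT systems do without a constraint qualification, but they need compactness. They hold for all $C^1$ problems exactly when the test operator is compact, and for all convex $C^1$ problems exactly when it is weakly compact. In both cases, passing from norm convergence to pointwise convergence of the residual does not enlarge the class of admissible test operators. For the convex model problem we also identified the constraint operators that always admit asymptotic multipliers. The nonconvex counterexample is $C^\infty$ in Hilbert spaces and $C^1$ in general. We have not decided whether there is a real analytic or polynomial one in a Hilbert space.

\appendix
\section{The proofs of Lemmas \ref{lem:johnson}--\ref{lem:gamma}}\label{app}

\subsection{Proof of Lemma \ref{lem:johnson}}
We first find a bounded sequence $\{x_i\}$ such that $\{Jx_i\}$ is a normalized basic sequence. Suppose that $J$ is weakly compact. Then $J(B_\E)$ contains a weakly convergent sequence whose terms are at mutual distance at least some $\delta>0$. Its normalized consecutive differences tend weakly to zero, and so they have a basic subsequence (cf. \cite[Section 1.5]{AK}). If $J$ is not weakly compact, $J(B_\E)$ contains a sequence with no weakly convergent subsequence. A tail of it is bounded away from zero, and by the Kadec-Pe\l czy\'nski theorem it contains a basic sequence (cf. \cite[Theorem 1.5.6]{AK}), which we normalize. In both cases the coordinate functionals are uniformly bounded. We take their Hahn-Banach extensions as the coordinates of $A$.

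If $\U$ is a Hilbert space, we are in the first case. We can pass to a subsequence with $\sum_{i\ne j}|\langle Jx_i,Jx_j\rangle|\le1/2$. Then $\|\sum_ia_iJx_i\|^2\ge\frac12\sum_ia_i^2$ for all finite sums. Thus $Jx_i\mapsto e_i$ extends to a bounded operator from the closed span of $\{Jx_i\}$ to $\ell^2$. Extend it by zero on the orthogonal complement.

\subsection{Proof of Lemma \ref{lem:double}}
By Grothendieck's criterion \cite{Grothendieck}, there are $b_m\in B$ and $\varphi_n\in B_{F^*}$, $m,n\in\N$, such that the two iterated limits of $\varphi_n(b_m)$ exist and differ. Let $\varphi_0$ be a weak$^*$ cluster point of $\{\varphi_n\}$, so that $\varphi_0(b_m)=\lim_n\varphi_n(b_m)$. For $n\in\N_0$ put $(\Phi z)_n=\varphi_n(z)$ and $a_n=\lim_m\varphi_n(b_m)$. Then $\lim_na_n$ exists and differs from $a_0$. If $\Phi z=a$, then $a_0=\varphi_0(z)$ would be a cluster point of the sequence $\varphi_n(z)=a_n$, which is impossible.

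\subsection{Proof of Lemma \ref{lem:gamma}}
We construct $y_j\in B_\X$ and $\psi_j\in\X^*$, $j\in\N$, with $\psi_i(y_j)=\delta_{ij}$ and $\|S^*\psi_j\|\le4^{-j}$. Suppose that this has been done for the indices below $j$. Let $F$ be the span of $y_1,\dots,y_{j-1}$, and let $Px=x-\sum_{i<j}\psi_i(x)y_i$. The operator $\U\to\X/F$ induced by $S$ is not surjective, so its adjoint is not bounded below. Hence there is $\psi\in F^\perp$ with $\|\psi\|=1$ and $\|S^*\psi\|\le4^{-j}/(2\|P\|)$. Choose $x\in B_\X$ with $\psi(x)\ge1/2$. Then $y_j=Px/\|P\|$ and $\psi_j=\psi/\psi(y_j)$ have the required properties.

Let $\tau:\N\to\N_0$ take every value infinitely often, and define
\[
\Gamma a=\sum_{j=1}^\infty2^{-j-1}a_{\tau(j)}\,y_j.
\]
Then $\|\Gamma\|\le1/2$, and the continuity property follows by dominated convergence. If $\Gamma a=Su$, then $2^{-j-1}|a_{\tau(j)}|=|\psi_j(Su)|\le4^{-j}\|u\|$. Thus $a_{\tau(j)}\to0$, and so $a=0$.

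\end{document}
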